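# Time Variation Breaks Revenue Equivalence for Every No-Regret Learner: Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price and second-price auctions earn the same equilibrium revenue when values are symmetric, independent, and private. Fujimoto, Ariu, and Abe showed that this can fail when the value distribution changes over time, for uniform distributions and one gradient rule. This study asks whether better learning repairs the failure, and how large the failure can be. Let $R_1$ and $R_2$ be the long-run revenues of the two formats, with $n$ bidders and values in $[0,1]$. We construct two-state environments in which $R_1/R_2$ is arbitrarily large, and others in which it is arbitrarily small, for *every* profile of no-regret learners. We then determine the extreme gaps up to constant factors. In every environment, no-regret play gives $cR_2^{3/2}\le R_1\le 9R_2^{5/6}$. Vanishing swap regret improves the exponent $3/2$ to $4/3$. If, in addition, the bidders are symmetric or the environment is unpredictable, the lower bound has order $R_2/\log(e/R_2)$ for two bidders and $R_2^{4/3-2/(3n)}$ for $n\ge3$. All these orders are attained.

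## 1 Introduction

A seller who runs auctions repeatedly has to choose a payment rule. The winner pays its own bid under the first-price rule and the best rival bid under the second-price rule. By the revenue equivalence theorem [13, 14, 17], the choice does not affect equilibrium revenue when values are drawn independently from one known distribution.

In advertising markets, that distribution moves. Truthful bidding remains dominant in a second-price auction, whereas first-price bidders have to learn. Fujimoto, Ariu, and Abe [8] proved that this difference can break revenue equivalence in either direction. Their theorems concern uniform distributions and bidders who adjust one shared parameter by gradient ascent. The gap they find could therefore be a defect of that particular rule. This leads to our first question.

*Is there a way of learning that restores revenue equivalence, at least up to a constant factor?*

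If there is none, a seller needs to know what is at stake.

*Over all time-varying environments, how far apart can the two revenues be?*

We answer both questions for no-regret learning. Our contributions are the following.

- **We show that no no-regret algorithm restores revenue equivalence.** In a static environment, no-regret play keeps $R_1/R_2$ between two constants that depend only on $n$ (Prop. 1). Switching between two distributions can force this ratio to be arbitrarily large (Thm. 4) or arbitrarily small (Thm. 5). This holds for all no-regret learners under random switching. It also holds under arbitrarily slow periodic switching if their step sizes vanish.
- **We find the extreme revenues up to constant factors.** The table lists the long-run bounds (Thms. 1–3), and Thms. 4–6 attain every entry. The bounds assume nothing about the shape of the distributions or the speed at which they change.
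- **We obtain the corresponding law for one-shot auctions.** The last two rows hold for all Bayesian Nash equilibria without overbidding when private values are conditionally i.i.d., including asymmetric and non-monotone equilibria (Cor. 1).

| Assumption | Smallest order of $R_1$ | Largest order of $R_1$ |
|---|---|---|
| No regret | $R_2^{3/2}$ | $R_2^{5/6}$ |
| No swap regret | $R_2^{4/3}$ | $R_2^{5/6}$ |
| No swap regret, symmetric or unpredictable, $n\ge3$ | $R_2^{4/3-2/(3n)}$ | $R_2^{5/6}$ |
| No swap regret, symmetric or unpredictable, $n=2$ | $R_2/\log(e/R_2)$ | $R_2^{5/6}$ |

### 1.1 Regret-Based Analysis

We work with regret inequalities and never solve the learning dynamics. This approach is well developed for static auctions. With fixed values, correlated equilibria earn at least the second-highest value, and coarse correlated equilibria earn a constant fraction of it [7]; see [10] for approximate equilibria. With a fixed prior, [1, 5] study when learning approaches the Bayesian Nash equilibrium. Particular gradient algorithms keep revenue below that of the optimal auction [11].

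Averaging over time makes values correlated. Under affiliation, the second-price auction earns at least as much as the first-price auction [12], and with other information the ranking can reverse [6]. The closest quantitative results are the first-price revenue guarantees of Bergemann, Brooks, and Morris [2, 3] and their coarse counterpart by Zhang [18]. These fix a prior and minimize revenue over information structures. Our problem ranges over priors as well, and it requires independence within each round. That requirement determines our exponents, which to our knowledge are new.

We borrow two deviations. Bidding a fraction of one's value is standard in smoothness arguments [15]. Raising all low bids to a common level is the uniform upward deviation of [2].

## 2 Preliminary: Static Environment

### 2.1 Setting

There are $n\ge2$ bidders. Bidder $i$ sees a value $v_i\in[0,1]$ and submits a bid $b_i\in[0,v_i]$. We exclude overbidding, which is weakly dominated. Write $v_{(1)}\ge v_{(2)}$ for the two highest values, and put
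$$M=\max_j b_j,\qquad m_i=\max_{j\ne i}b_j .$$
The highest bid wins, and ties are broken uniformly. The first-price payoff is $u_i=(v_i-b_i)\mathbf 1[i\text{ wins}]$, and the seller receives $M$. As in [8], second-price bidders are truthful, so that format earns $v_{(2)}$.

### 2.2 Equilibrium Analysis

If the values are i.i.d. from a known continuous distribution, the symmetric first-price equilibrium satisfies $\mathbb E M=\mathbb E v_{(2)}$. We study what remains of this identity.

Throughout, $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on $n$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$.

## 3 Time-Varying Value Distribution

Let $h_t$ be the full history before round $t$, including all earlier distributions and random choices. In round $t$, bidder $i$ uses a bidding rule $\sigma_{i,t}(\cdot\mid v)$, which is a distribution on $[0,v]$ determined by $(t,h_t,v)$. The environment selects a distribution $F_t$ on $[0,1]$, possibly at random and depending on $h_t$. Values are then drawn i.i.d. from $F_t$, and bids are drawn independently from the rules.

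Fix a horizon $T$, draw $t$ uniformly from $\{1,\dots,T\}$, and set $\omega=(t,h_t,F_t)$. All expectations refer to this random round. Given $\omega$, the pairs $(v_i,b_i)$ are independent and the values are identically distributed. We write $\Pr_\omega$ for probability given $\omega$.

### 3.1 Learning Dynamics

**Definition 1 (Regret).** A deviation consists of a measurable set $A$ of pairs $(v,b)$ and a measurable map $\phi(v,b)\in[0,v]$. Its gain for bidder $i$ is
$$\mathbb E\big[(v_i-\phi(v_i,b_i))\mathbf 1[\phi(v_i,b_i)\ge m_i]-u_i\,;\ (v_i,b_i)\in A\big].$$
The swap regret $\rho_{\rm sw}$ is the sum over bidders of the supremum of this gain. The external regret $\rho_{\rm ex}$ is defined in the same way, with $A$ and $\phi$ depending only on $v$. Play has *no regret* if $\rho_{\rm ex}\to0$ as $T\to\infty$, and *no swap regret* if $\rho_{\rm sw}\to0$.

Thus regret is measured value by value, as in [9], and $0\le\rho_{\rm ex}\le\rho_{\rm sw}$. Letting the deviator win ties does not change the suprema, because $\min(\phi+\eta,v)$ loses at most $\eta$ under any tie rule. If the values lie in a finite set, a bidder obtains vanishing swap regret by running the algorithm of [4] for each value on a slowly refined bid grid.

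**Definition 2 (Symmetry and unpredictability).** Play is *symmetric* if $\sigma_{1,t}=\dots=\sigma_{n,t}$ in every round. The environment is *unpredictable* if $F_t$ is independent of $h_t$ and its law does not depend on $t$.

Symmetric play is the assumption made in [8]. Under either condition, the bidders cannot take on different roles according to the current distribution.

### 3.2 Long-Run Revenue

The time-averaged revenues and the optimal welfare are
$$R_1=\mathbb E M,\qquad R_2=\mathbb E v_{(2)},\qquad V=\mathbb E v_{(1)} .$$
The bidders' total expected payoff is at most $V-R_1$. A statement holds *in the long run* if it holds at every limit point of $(R_1,R_2)$ as $T\to\infty$.

## 4 Theoretical Results

We first check that no-regret learning alone cannot create an unbounded gap.

**Proposition 1 (Static environment).** If $F_t=F$ for a fixed $F$ and all $t$, then $R_1\le4n^2R_2+2\rho_{\rm ex}$ and $R_2\le4n^2R_1+2\rho_{\rm ex}$.

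*Proof.* Let $g(v)=\int_{[0,v]}z\,F(dz)$. Then $\mathbb E g(v_i)\le\mathbb E\min(v_1,v_2)\le R_2$. Since $g$ is nondecreasing, $\mathbb E[v_i;\,g(v_i)<m]\le m$ for every $m\ge0$.

For $\theta>0$, the bid $\min(v_i,\theta g(v_i))$ earns at least $v_i-\theta g(v_i)-v_i\mathbf 1[\theta g(v_i)<m_i]$. As $v_i$ is independent of $m_i$, its expected payoff is at least $\mathbb E v_i-\theta R_2-R_1/\theta$. Summing over $i$ and using $\sum_i\mathbb E v_i\ge V+R_2$ gives
$$R_1+R_2\le n\theta R_2+nR_1/\theta+\rho_{\rm ex}.$$
Take $\theta=2n$ and $\theta=1/(2n)$. ∎

### 4.1 Revenue Bounds

Independence within a round limits how rarely two high values can meet. Put $P(x)=\Pr_\omega(v_{(1)}>x)$ and $S(x)=\Pr_\omega(v_{(2)}>x)$.

**Lemma 1 (Collisions).** We have $P(x)^2\le6S(x)$ and $\Pr_\omega(v_{(1)}>x,\ v_{(2)}>y)\le P(x)P(y)$. In particular,
$$V^2\le\int_0^1\mathbb E\,P(x)^2\,dx\le6R_2. \tag{1}$$

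*Proof.* Draw two groups of $n$ values from $F_t$. With probability $P(x)^2$, each group has a value above $x$. A uniform $n$-subset of the $2n$ draws contains two specified draws with probability $\frac{n-1}{2(2n-1)}\ge\frac16$. This subset is itself an i.i.d. sample, which proves the first claim.

For the second claim, condition on the first index $i$ with $v_i>x$. The other values remain independent, and each is stochastically dominated by $F_t$. Hence one of them exceeds $y$ with probability at most $P(y)$.

Finally, (1) follows from $V=\int\mathbb E P$, $R_2=\int\mathbb E S$, and Jensen's inequality. ∎

**Theorem 1 (Bounds by external regret).** For every environment, play, and horizon,
$$R_1\le9R_2^{5/6}+\rho_{\rm ex},\qquad R_2\le30R_1^{2/3}+2\rho_{\rm ex}.$$

*Proof.* By (1), we may assume $R_2>0$. Consider the deviation $\phi=\theta v$ with $0<\theta\le1$, and sum its payoffs over the bidders.

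The highest-value bidder wins with this deviation whenever $v_{(2)}\le\theta v_{(1)}$. The sum is therefore at least $V-\theta V-\mathbb E[v_{(1)};v_{(2)}>\theta v_{(1)}]$. By Lem. 1 and the Cauchy–Schwarz inequality,
$$\mathbb E[v_{(1)};v_{(2)}>\theta v_{(1)}]\le\int_0^1\mathbb E[P(x)P(\theta x)]\,dx\le\frac{6R_2}{\sqrt\theta}.$$
Thus $R_1\le\theta\sqrt{6R_2}+6R_2/\sqrt\theta+\rho_{\rm ex}$. If $6R_2\le1$, take $\theta=(6R_2)^{1/3}$ and use $2\cdot6^{5/6}<9$. Otherwise the first claim is trivial.

Any bidder wins with the deviation when $\theta v_i\ge M$, and $\mathbb E[v_{(k)};\theta v_{(k)}<M]\le R_1/\theta$. Counting the two highest-value bidders shows that the sum is also at least $(1-\theta)(V+R_2)-2R_1/\theta$. Hence $R_2\le2\theta V+2R_1/\theta+\rho_{\rm ex}$. Since $R_1\le V$, optimizing $\theta$ gives $R_2\le4\sqrt{R_1V}+\rho_{\rm ex}$. If $R_2>2\rho_{\rm ex}$, then $R_2^2\le64R_1\sqrt{6R_2}$, so $R_2\le30R_1^{2/3}$. ∎

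Swap deviations allow a bidder to raise its low bids while keeping its high ones. For a set $A$ of pairs $(v,b)$, define
$$W(A)=\sum_i\mathbb E[v_i;\ (v_i,b_i)\in A,\ i\text{ wins}],$$
$$\Gamma(A,\theta)=\sum_i\mathbb E[v_i;\ (v_i,b_i)\in A,\ i\text{ loses},\ M\le\theta v_i].$$

**Lemma 2 (Raising bids).** For disjoint sets $A_k$ and numbers $\theta_k\in(0,1/2]$,
$$\sum_k\Gamma(A_k,\theta_k)\le2\sum_k\theta_kW(A_k)+2\rho_{\rm sw}.$$

*Proof.* On $A_k$, deviate to $\max(b,\theta_kv)$. A winner still wins and pays at most $\theta_kv$ more. A loser with $M\le\theta_kv$ now earns at least $v/2$. Every other loser earns at least zero. ∎

Some loser always has value at least $v_{(2)}$. Taking $A$ to contain all pairs therefore gives
$$\mathbb E[v_{(2)};M\le\theta v_{(2)}]\le2\theta V+2\rho_{\rm sw}\qquad(0<\theta\le1/2). \tag{2}$$

From now on, $r$ denotes any positive number with $r\ge R_1+\rho_{\rm sw}$.

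**Theorem 2 (Bound by swap regret).** For every environment, play, and horizon,
$$V\le32\sqrt r\qquad\text{and}\qquad R_2\le16\,r^{3/4}.$$

*Proof.* Both claims are trivial for $r>1/4$. Otherwise put $\theta=\sqrt r$ and
$$z(x)=\Pr_\omega(M>\theta x),\qquad \ell(x)=\Pr_\omega(v_{(2)}>x,\ M\le\theta x).$$

We claim that $S\le\ell+2zP$. This is clear if $z>1/2$. If $z\le1/2$, independence gives $\sum_i\Pr_\omega(b_i>\theta x)\le-\log(1-z)\le2z$. When $v_{(2)}>x$ and $M>\theta x$, one bidder bids above $\theta x$ and a different bidder has value above $x$. A union bound proves the claim.

Lem. 1 now gives $P^2\le6\ell+12zP$, so $P\le\sqrt{6\ell}+12z$. By (2), $\int_0^1\mathbb E\ell\le2\theta V+2r$. Also $\int_0^1\mathbb E z\le R_1/\theta\le\sqrt r$. Integrating and applying Jensen's inequality, we find that $a=V/\sqrt r$ satisfies $a\le\sqrt{12a+12}+12$. This forces $a<32$.

For any $\theta\le1/2$, inequality (2) then yields
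$$R_2\le2\theta V+2\rho_{\rm sw}+R_1/\theta\le64\theta\sqrt r+r/\theta .$$
Take $\theta=r^{1/4}/8$. ∎

Under symmetry or unpredictability, the sharp bound depends on the number of bidders. Define
$$\psi_2(x)=\frac{x}{\log(e/x)},\qquad \psi_n(x)=x^{4/3-2/(3n)}\quad(n\ge3).$$

**Theorem 3 (Bound by symmetry or unpredictability).** Suppose that play is symmetric or the environment is unpredictable. Then, at every horizon,
$$R_2\lesssim r\log(2+1/r)\quad(n=2),\qquad R_2\lesssim r^{3n/(4n-2)}\quad(n\ge3).$$
Consequently, no-swap-regret play satisfies $R_1\gtrsim\psi_n(R_2)$ in the long run.

*Proof Sketch.* Sort bidders into cells by the dyadic scales of their value and their bid-to-value ratio. Second-price revenue is controlled by the events in which two bidders share a cell. If no other bid is much higher than theirs, one of them could win cheaply, and Lem. 2 applies. Otherwise they are blocked, either by a large bid, which is revenue, or by a moderate bid, which they could profitably beat. A cell of probability $\delta$ escapes blocking with probability at least $\delta^{n-2}$, because it may contain all the other bidders. Balancing these cases gives the exponent. The full proof is in Appendix A. ∎

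### 4.2 Revenue Inequivalence

**Definition 3 (Two-state environment).** A two-state environment has a *peak* distribution, an *off-peak* distribution, and a rational peak frequency $\varepsilon$. We consider two timings.

- *Random timing.* Each round is a peak with probability $\varepsilon$, independently of the history. The bidders are unrestricted and may observe all past distributions.
- *Periodic timing.* The peaks follow any periodic pattern of frequency $\varepsilon$. The bidders have vanishing steps, meaning that $\frac1T\sum_{t\le T}\mathbb E\|\sigma_{i,t+1}(\cdot\mid v)-\sigma_{i,t}(\cdot\mid v)\|_{\rm TV}\to0$ for all $i$ and $v$.

A periodic pattern may stay in each state for arbitrarily long. Some restriction on the bidders is needed there, since they could otherwise use the clock to play each round's equilibrium.

The next two theorems hold under both timings. Section 5.1 gives the environments, and Appendices B and C contain the proofs.

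**Theorem 4 (Forced advantage of first-price auctions).** For every $n\ge2$, there are finitely supported two-state environments with arbitrarily small $R_2>0$ in which every no-regret play has $R_1\gtrsim R_2^{5/6}$ in the long run.

**Theorem 5 (Forced advantage of second-price auctions).** For each of the following statements, there are finitely supported two-state environments with arbitrarily small $R_2>0$ in which it holds in the long run.

(a) For $n\ge2$, every no-regret play has $R_1\lesssim R_2/\log(e/R_2)$.

(b) For $n\ge3$, every no-swap-regret play has $R_1\lesssim R_2^{4/3-2/(3n)}$.

Symmetric no-swap-regret play exists in these environments. Restrict bids to a grid of mesh $\eta$ and take a symmetric equilibrium of the finite game in which the state is hidden. Its swap regret is at most $n\eta$, so it suffices to refine the grid slowly. Thus Thm. 4 attains the upper bound in every row of the table, and Thm. 5 attains the bound of Thm. 3 under either hypothesis.

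The two remaining exponents are attained by particular plays, constructed in Section 5.2.

**Theorem 6 (Inequivalence by coordination in time).** For every $n\ge2$, there are periodic environments with two distributions and arbitrarily small $R_2>0$ that admit, respectively,

(a) symmetric no-regret play with $R_1\lesssim R_2^{3/2}$ in the long run, and

(b) no-swap-regret play with $R_1\lesssim R_2^{4/3}$ in the long run.

The results also apply to a single auction.

**Corollary 1 (Conditionally i.i.d. values).** Suppose that private values in $[0,1]$ are i.i.d. given a hidden state. Every first-price Bayesian Nash equilibrium without overbidding satisfies
$$\psi_n(R_2)\lesssim R_1\le9R_2^{5/6}.$$
For suitable priors, each order is attained by every equilibrium on a sufficiently fine bid grid.

*Proof.* Apply Thms. 1 and 3 with $T=1$ and zero regret. Under random timing, every error term in Appendices B and C is at most a fixed multiple of the regret, where the multiple depends only on the environment. Those proofs therefore apply to grid equilibria as well. ∎

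### 4.3 Key Insight from Theorems

A high-value bidder who cannot tell which state is current must decide whether to bid enough to beat its peak-time rivals. If it does, it also pays that bid off-peak, when the second price is usually zero. This favors the first-price seller. If it does not, it gives up the peak rounds, including those in which two high values meet and the second price is large. This favors the second-price seller.

With two bidders, two high values that meet always compete with each other, and under the hypotheses of Thm. 3 only a logarithmic factor is lost. With three or more, a low-value bidder can outbid both and remove their reason to compete. This is why the worst-case exponent grows with $n$.

## 5 Extremal Environments

### 5.1 Environments That Force a Gap

In the *three-value environment*, a peak value is $1$ with probability $\delta$ and $s$ otherwise. An off-peak value is $1$ with probability $q$ and $0$ otherwise. Hence $R_2\asymp\varepsilon s+\varepsilon\delta^2+q^2$. We let $1/\delta$ be a large integer and use the following parameters.

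| | $\varepsilon$ | $q$ | $s$ | Order of $R_2$ | Bound on $R_1$ |
|---|---|---|---|---|---|
| Thm. 4 | $\delta^4$ | $\delta^3$ | $\delta^2/32$ | $\delta^6$ | $\gtrsim\delta^5$ |
| Thm. 5(b) | $\delta^{3n-2}$ | $\delta^{2n-1}$ | $8\delta^n$ | $\delta^{3n}$ | $\lesssim\delta^{4n-2}$ |

Thm. 5(a) uses the *ladder environment*. Let $L$ be a large integer, put $\varepsilon=8^{-L}$, and fix $1\ge w_1>\dots>w_L\ge1-\varepsilon$. A peak value is uniform on $\{w_1,\dots,w_L\}$. An off-peak value is $w_k$ with probability $q_k=2^k\varepsilon$, and $0$ otherwise. The total mass $Q=\sum_kq_k$ satisfies $Q\le2\cdot4^{-L}$ and $Q^2\le4\varepsilon/L$. Therefore $R_2\asymp\varepsilon$.

### 5.2 Periodic Environments: Proof of Thm. 6

In both parts, all peak values equal $1$. An off-peak value is $1$ with probability $q$ and $0$ otherwise. The plays use the clock, so they do not have vanishing steps. We show that regret is zero at the end of every period, which makes it tend to zero. Let $K$ be a large integer.

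**(a)** We use pooled bids, as in the worst cases of [7, 18]. One round in every $K$ is a peak. Put
$$\varepsilon=\frac1K,\qquad q=\frac{\sqrt\varepsilon}{2n},\qquad y=\frac{\varepsilon}{\varepsilon+(1-\varepsilon)q}\asymp\sqrt\varepsilon .$$
Value-one bidders bid $y$ in peak rounds and $q^2$ off-peak. Since $y\le1/2$, each bidder earns at least
$$\frac{\varepsilon}{2n}+(1-\varepsilon)q(1-nq)\ge(1-\varepsilon)q .$$
A fixed bid below $y$ wins only off-peak, so it earns at most $(1-\varepsilon)q$. A fixed bid of at least $y$ earns at most $(1-y)(\varepsilon+(1-\varepsilon)q)=(1-\varepsilon)q$. External regret is therefore zero. Finally, $R_1\le\varepsilon y+nq^3\lesssim\varepsilon^{3/2}$ and $R_2\asymp\varepsilon$.

**(b)** Following an idea of [3], designated losers bid like bidders who probably have no rival. Let $q=K^{-2}$. A period has $4K^4$ rounds, of which $2K+1$ are peaks, so $\varepsilon\le(1-\varepsilon)q/K$. Bidder 1 is the only *leader* in $K$ peaks, bidder 2 is the only leader in $K$ peaks, and both lead in the remaining peak. Every other value-one bidder, in either state, is a *follower*.

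Followers draw bids from the continuous distribution function $G$ on $[0,y_0]$, and leaders from $H$ on $[y_0,y_1]$. These are equal-payoff distributions, as in [16], defined by
$$(1-b)(1-q+qG(b))^{n-1}=(1-q)^{n-1}=1-y_0,$$
$$(1-b)(K+H(b))=K(1-y_0).$$
In particular, $y_0\le nq$ and $y_1\le y_0+1/K$. A bidder's own bid reveals only its role, so it suffices to check best responses for each role. Bids above $y_1$ are worse than $y_1$ in both roles.

A leader earns $\frac K{K+1}(1-y_0)$ from every bid in $[y_0,y_1]$. A bid $b<y_0$ earns $\frac K{K+1}(1-b)G(b)^{n-1}$, which is no larger because $G\le1-q+qG$.

A follower's payoff, weighted by the probability of that role, is $(1-\varepsilon)q(1-y_0)$ for every bid in $[0,y_0]$. For $b\in[y_0,y_1]$, it is at most
$$(1-b)\big((1-\varepsilon)q+\varepsilon H(b)\big)\le(1-\varepsilon)q\,(1-b)\Big(1+\frac{H(b)}K\Big)=(1-\varepsilon)q(1-y_0).$$
Swap regret is therefore zero. Finally, $R_1\le nqy_0+\varepsilon y_1\lesssim K^{-4}$ and $R_2\asymp K^{-3}$. ∎

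## 6 Conclusion

The failure of revenue equivalence found in [8] cannot be repaired by choosing a better no-regret algorithm. Time variation can separate the two revenues by an unbounded factor in either direction, and we determined the extreme separation for each class of play in the introductory table.

Large ratios require revenue to be small compared with the largest possible value, as Thm. 1 shows. Our results concern the seller. First-price allocation can be inefficient here, so the bidders' ranking need not be the reverse of the seller's. It remains open to find the best constants, and to find sharp bounds when reserve prices are allowed or when bidders receive noisy forecasts of the current distribution.

## References

[1] M. Ş. Ahunbay and M. Bichler. On the uniqueness of Bayesian coarse correlated equilibria in standard first-price and all-pay auctions. *SODA*, 2025.

[2] D. Bergemann, B. Brooks, and S. Morris. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica* 85, 2017.

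[3] D. Bergemann, B. Brooks, and S. Morris. Search, information, and prices. *Journal of Political Economy* 129, 2021.

[4] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research* 8, 2007.

[5] J. Bürgermeister, J. Durmann, M. Bichler, M. Ş. Ahunbay, B. Pradelski, and M. Scarsini. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.

[6] H. Fang and S. Morris. Multidimensional private value auctions. *Journal of Economic Theory* 126, 2006.

[7] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. *WINE*, 2016.

[8] Y. Fujimoto, K. Ariu, and K. Abe. Time-varyingness in auction breaks revenue equivalence. *AAMAS*, 2026. arXiv:2410.12306.

[9] J. Hartline, V. Syrgkanis, and É. Tardos. No-regret learning in Bayesian games. *NeurIPS*, 2015.

[10] A. B. Ipsen and S. Skoulakis. Revenue guarantees of no-swap-regret dynamics in first price auctions. arXiv:2606.06085, 2026.

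[11] R. Kumar, J. Schneider, and B. Sivan. Strategically-robust learning algorithms for bidding in first-price auctions. *EC*, 2024.

[12] P. Milgrom and R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6, 1981.

[14] J. Riley and W. Samuelson. Optimal auctions. *American Economic Review* 71, 1981.

[15] V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.

[16] H. Varian. A model of sales. *American Economic Review* 70, 1980.

[17] W. Vickrey. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16, 1961.

[18] L. Zhang. Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901, 2026.

# Appendix

## A Proof of Thm. 3

Symmetry and unpredictability enter only through the following lemma.

**Lemma 3 (Bid ceilings).** Under either hypothesis, there is a measurable function $\lambda(v,b)\ge0$ with the following properties, where $\lambda_i=\lambda(v_i,b_i)$.

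1. The pairs $(v_i,\lambda_i)$ are i.i.d. given $\omega$, and $\mathbb E\lambda_i\le2nR_1$.
2. For a measurable set $c$, call bidder $i$ *active in $c$* if $(v_i,\lambda_i)\in c$ and $b_i\le\lambda_i$. Put
$$a_c=\Pr_\omega\big((v_1,\lambda_1)\in c\big),\qquad \alpha_c=\min_i\Pr_\omega(i\text{ is active in }c).$$
Then $\mathbb E a_c^2\le4\,\mathbb E\alpha_c^2$.

*Proof.* For symmetric play, take $\lambda(v,b)=b$. Then $\alpha_c=a_c$.

In an unpredictable environment, $F=F_t$ is independent of $(t,h_t)$. Given $F$ and $v_i=v$, the bid $b_i$ therefore has law $\mathbb E\sigma_{i,t}(\cdot\mid v)$, which does not depend on $F$. Let $\bar b_i(v)$ be its mean, and take $\lambda(v)=2\sum_i\bar b_i(v)$. Property 1 follows from $\mathbb E\bar b_i(v_1)=\mathbb E b_i\le R_1$.

Markov's inequality gives $\sum_i\Pr(b_i>\lambda(v)\mid F,v_i=v)\le1/2$. Integrate this against $F$ over the values with $(v,\lambda(v))\in c$. Since $a_c$ depends only on $F$, we obtain $\mathbb E[a_c-\alpha_c\mid F]\le a_c/2$. Jensen's inequality then gives $\mathbb E[\alpha_c^2\mid F]\ge a_c^2/4$. ∎

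**Step 1: Layers.** The theorem is trivial for $r>1/16$, so assume $r\le1/16$. Put $\gamma_k=2^k\sqrt r$, and let $K$ be the largest index with $\gamma_K\le1/4$. Among pairs $(v,b)$ with $v>0$, define
$$A_0=\{\lambda\le\gamma_0v\},\qquad A_k=\{\gamma_{k-1}v<\lambda\le\gamma_kv\}\quad(1\le k\le K).$$
By Thm. 2, $\gamma_0W(A_0)\le\sqrt r\,V\le32r$. For $k\ge1$, we have $\gamma_kv<2\lambda$ on $A_k$. Hence
$$\sum_{k=0}^K\gamma_kW(A_k)\le32r+2\sum_i\mathbb E\lambda_i\lesssim r. \tag{A1}$$

**Step 2: Cells.** Put $x_j=2^{-j}$ for $j\ge1$. The cell $c=(k,j)$ consists of the pairs $(v,\lambda)$ in layer $k$ with $x_j<v\le2x_j$. Define
$$Z_k=\sum_jx_j\,\mathbb E\alpha_{(k,j)}^2 .$$

We have $R_2\le\binom n2\mathbb E\min(v_1,v_2)$. A pair outside all cells has $v\le8\lambda$, so such pairs contribute $O(r)$ to this expectation. The event that bidders 1 and 2 lie in cells $c=(k,j)$ and $c'=(k',j')$ contributes at most
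$$2\min(x_j,x_{j'})\,\mathbb E[a_ca_{c'}]\le8\cdot2^{-|j-j'|/2}\sqrt{x_j\mathbb E\alpha_c^2}\,\sqrt{x_{j'}\mathbb E\alpha_{c'}^2}.$$
Apply the Cauchy–Schwarz inequality for each fixed difference $j-j'$, and sum the geometric series. This gives
$$R_2\lesssim r+\Big(\sum_{k=0}^K\sqrt{Z_k}\Big)^2. \tag{A2}$$

**Step 3: Competition within a cell.** A bidder active in $c=(k,j)$ bids at most $y_c=2\gamma_kx_j$. Let $m'=\max_{l\ge3}b_l$, with $m'=0$ if $n=2$. Let $E_c$ be the event that bidders 1 and 2 are active in $c$ and $m'\le y_c$.

These events are disjoint. On $E_c$, one of the two bidders loses, and its value $v$ satisfies $v>x_j$ and $M\le2\gamma_kv$. By Lem. 2 and (A1),
$$\sum_{k,j}x_j\Pr(E_{(k,j)})\le\sum_k\Gamma(A_k,2\gamma_k)\lesssim r. \tag{A3}$$

If $n=2$, then $\Pr_\omega(E_c)\ge\alpha_c^2$, so $\sum_kZ_k\lesssim r$. By (A2) and the Cauchy–Schwarz inequality, $R_2\lesssim(K+1)r\lesssim r\log(2+1/r)$.

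**Step 4: Blocking.** Let $n\ge3$. Fix $k$, together with $\delta\in(0,1]$ and $\theta\in(0,1/2]$. For $c=(k,j)$, let $E'_c$ be the event that bidder 1 is active in $c$, $b_2\le\theta x_j$, and $y_c<m'\le\theta x_j$. On this event, bidder 1 loses and $M\le\theta v_1$. These events are disjoint, so Lem. 2 and (A1) give
$$\sum_jx_j\Pr(E'_{(k,j)})\le\Gamma(A_k,\theta)\lesssim r\,(1+\theta/\gamma_k). \tag{A4}$$

We claim that, for every $\omega$,
$$\alpha_c^2\le4\delta^{2-n}\Pr_\omega(E_c)+2\delta^2\Pr_\omega(M>\theta x_j)+8\delta\Pr_\omega(E'_c). \tag{A5}$$
One of the following cases applies.

- If $\alpha_c\ge\delta$, all $n$ bidders are active in $c$ with probability at least $\alpha_c^n$. Hence $\Pr_\omega(E_c)\ge\delta^{n-2}\alpha_c^2$.
- If $\Pr_\omega(m'\le y_c)\ge1/4$, then $\Pr_\omega(E_c)\ge\alpha_c^2/4$.
- If $\alpha_c<\delta$ and $\Pr_\omega(M>\theta x_j)\ge1/2$, the second term of (A5) suffices.
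- Otherwise, $\alpha_c<\delta$, $\Pr_\omega(b_2\le\theta x_j)\ge1/2$, and $\Pr_\omega(y_c<m'\le\theta x_j)\ge1/4$. By independence, $\Pr_\omega(E'_c)\ge\alpha_c/8$, and the third term suffices.

Multiply (A5) by $x_j$, take expectations, and sum over $j$. Using (A3), (A4), and $\sum_jx_j\mathbf 1[x_j<M/\theta]\le2M/\theta$, we obtain
$$Z_k\lesssim r\Big(\delta^{2-n}+\frac{\delta^2}\theta+\frac{\delta\theta}{\gamma_k}\Big).$$
Choose $\delta=\gamma_k^{1/(2n-1)}$ and $\theta=\sqrt{\delta\gamma_k}\le1/2$. The three terms are then equal, so
$$Z_k\lesssim r\,\gamma_k^{-(n-2)/(2n-1)}.$$
Since $n\ge3$, these bounds decrease geometrically in $k$. By (A2),
$$R_2\lesssim r\,\gamma_0^{-(n-2)/(2n-1)}=r^{3n/(4n-2)}.$$

The long-run statement follows by letting $\rho_{\rm sw}\to0$ and inverting. For $n=2$, the bound first gives $R_2\lesssim\sqrt{R_1}$, so that $\log(2+1/R_1)\lesssim\log(e/R_2)$. ∎

## B Proof of Thm. 4

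We first record facts used here and in Appendix C. The environment is fixed, and $o(1)$ refers to $T\to\infty$. Under periodic timing, it suffices to consider horizons that are multiples of the period. The subscripts $\mathsf p$ and $\mathsf o$ denote conditioning on a peak and an off-peak round.

**(F1)** Given the state, the values are i.i.d. and independent of the bidding rules. In particular, $v_i$ is independent of $m_i$.

**(F2)** If a value $v$ occurs in both states, the laws of $b_i$ given $v_i=v$ in the two states differ by $o(1)$ in total variation.

Fact (F1) follows from the model. Under random timing, the two laws in (F2) coincide. Under periodic timing, two rules used within one period differ by at most the sum of the steps in that period. Averaging over periods gives (F2).

Now consider the three-value environment. Put
$$D(y)=\sum_i\Pr_{\mathsf p}(m_i\le y),\qquad U=\mathbb E_{\mathsf p}(s-M)^+\le s .$$
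The value $s$ occurs only in peak rounds, where the bidders with this value earn at most $U$ in total. Deviating at value $s$ to a fixed bid $y\le s$ gives
$$(1-\delta)(s-y)D(y)\le U+\rho_{\rm ex}/\varepsilon. \tag{B1}$$

Take $\varepsilon=\delta^4$, $q=\delta^3$, and $s=\delta^2/32$, with $\delta$ small and $T$ large. By (B1), $D(s/4)\le3/2$. Since $n\ge2$, some bidder $i$ has
$$\Pr_{\mathsf p}(m_i>s/4)\ge1/4. \tag{B2}$$

At value $1$, this bidder can bid $s$ and win unless a rival also has value $1$. Its actual payoff at value $1$ is at most $\Pr(v_i=1,\ i\text{ wins})$. Since $\Pr(v_i=1)\le2q$, the regret inequality gives
$$\Pr(v_i=1,\ i\text{ loses})\le2qs+n(q^2+\varepsilon\delta^2)+o(1)=\frac{\delta^5}{16}+2n\delta^6+o(1).$$
Dividing by $\varepsilon\delta=\delta^5$ shows that $\Pr_{\mathsf p}(i\text{ loses}\mid v_i=1)\le1/8$.

With (B2) and (F1), this yields $\Pr_{\mathsf p}(b_i>s/4\mid v_i=1)\ge1/8$. By (F2), the same holds off-peak up to $o(1)$. Therefore
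$$R_1\ge(1-\varepsilon)\,q\cdot\frac s4\cdot\Big(\frac18-o(1)\Big)\gtrsim\delta^5\asymp R_2^{5/6}.\qquad∎$$

## C Proof of Thm. 5

### Part (a)

Use the ladder environment, and put $\beta_l=\sum_i\mathbb E_{\mathsf o}[b_i\mid v_i=w_l]$. Since $M$ is at least the average bid,
$$\sum_lq_l\beta_l\le2nR_1. \tag{C1}$$

Consider the deviation that bids $y_k=4n^22^{-k}/L^2$ at value $w_k$. It is feasible for large $L$. Because $\Pr(v_i=w_k)\le2q_k$, its payoff falls short of its probability of winning with a positive value by at most
$$\sum_k2q_k(y_k+\varepsilon)=O(\varepsilon/L).$$

We next sum these winning probabilities over the bidders. Off-peak rounds contribute at least $p$, the probability of an off-peak round with exactly one positive value.

In a peak round, the values are distinct with probability at least $1-n^2/L$. The bidder with the smallest index $k$ then wins by deviating, unless a rival with index $l>k$ bids above $y_k$. By Markov's inequality, (F2), and (C1), the unconditional probability of this failure is at most
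$$\frac{n\varepsilon}{L^2}\sum_{k<l}\frac{\beta_l}{y_k}+o(1)\le\frac1{4n}\sum_lq_l\beta_l+o(1)\le\frac{R_1}2+o(1).$$

The deviations thus earn at least $p+\varepsilon-R_1/2-O(\varepsilon/L)-o(1)$ in total. The actual total payoff is at most $V-R_1\le p+\varepsilon+n^2Q^2-R_1$. Comparing the two gives $R_1\le O(\varepsilon/L)+o(1)$. Since $R_2\asymp\varepsilon$ and $L\asymp\log(e/R_2)$, the claim follows. ∎

### Part (b)

Use the three-value environment with $\varepsilon=\delta^{3n-2}$, $q=\delta^{2n-1}$, and $s=8\delta^n$. These parameters satisfy
$$\varepsilon\delta^n=q^2,\qquad \varepsilon s=8q^2,\qquad 2\varepsilon\delta/s=q/4. \tag{C2}$$

**Step 1: Low bids rarely win a peak round.** Put $N(y)=\Pr_{\mathsf p}(M\le y)$ and $\eta=\rho_{\rm sw}/\varepsilon=o(1)$. Note that $U=\int_0^sN$.

For $0\le y<s$, consider deviating to $\max(b,y)$ at value $s$. When $M>y$, the deviator loses nothing. When $M\le y$, each such deviator earns $s-y$, whereas the value-$s$ bidders actually earn at most $s-M$ together. Hence
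$$(s-y)\sum_i\Pr_{\mathsf p}(v_i=s,\ M\le y)\le(s-y)N(y)+\int_0^yN+\eta. \tag{C3}$$
By (F1),
$$nN(y)\le\sum_i\Pr_{\mathsf p}(v_i=s,\ M\le y)+\delta D(y).$$
Multiply by $s-y$, and apply (C3) and (B1). For $\delta<1/4$, this gives
$$(n-1)(s-y)N(y)\le I(y),\qquad\text{where }I(y)=\int_0^yN+2\delta U+2\eta .$$

The function $I$ is absolutely continuous with $I'=N$ almost everywhere. So $I(y)(s-y)^{1/(n-1)}$ is nonincreasing. Choose $y$ with $s-y=s(4\delta)^{n-1}$. Then
$$U\le I(y)+(s-y)\le\frac{2\delta U+2\eta}{4\delta}+s(4\delta)^{n-1}.$$
Thus $U\le2s(4\delta)^{n-1}+o(1)$. Substituting into (B1) gives
$$D(s/2)\le8(4\delta)^{n-1}+o(1). \tag{C4}$$

**Step 2: High-value bidders bid little.** Put $\beta_i=\mathbb E_{\mathsf o}[b_i\mid v_i=1]$. Let $\mu=(1-\varepsilon)q(1-q)^{n-1}\ge q/2$ be the probability of an off-peak round in which only bidder $i$ has value $1$. Deviating to the bid $0$ at value $1$ earns at least $\mu$.

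To win a peak round, bidder $i$ needs $m_i\le s/2$ or $b_i>s/2$. By (F1), (F2), and Markov's inequality, its actual payoff at value $1$ is therefore at most
$$\mu(1-\beta_i)+nq^2+\varepsilon\delta\Big(\Pr_{\mathsf p}(m_i\le s/2)+\frac{2\beta_i}s\Big)+o(1).$$
The three terms cover off-peak rounds without a positive-value rival, off-peak rounds with one, and peak rounds. Compare this bound with $\mu$ and sum over $i$. By (C2) and (C4),
$$\frac q4\sum_i\beta_i\le n^2q^2+\varepsilon\delta D(s/2)+o(1)\le O(q^2)+o(1).$$

Bidders with value $s$ pay at most $\varepsilon s$ in total. Using $\Pr(v_i=1)\le2q$ and (F2), we conclude that
$$R_1\le\varepsilon s+2q\sum_i\beta_i+o(1)\le O(\delta^{4n-2})+o(1).$$
Since $R_2\asymp\delta^{3n}$, the long-run revenue satisfies $R_1\lesssim R_2^{(4n-2)/(3n)}=R_2^{4/3-2/(3n)}$. ∎
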